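# What the Iterated Block Particle Filter Learns: Block Equilibria and the Distortion of Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated block particle filter (IBPF) is used to fit large networks of partially observed Markov processes, on the grounds that blocking is accurate when the units are weakly coupled. We ask whether it learns the coupling itself. For nonlinear models on graphs of bounded degree, below a coupling threshold independent of the size of the graph, we prove that IBPF with cooled perturbations converges to the unique equilibrium of a game between the blocks. For long series from a correctly specified model, this equilibrium recovers the local parameters up to an error of second order in the coupling. However, the two couplings across an edge between blocks are multiplied by an explicit $2\times2$ matrix, which depends neither on the strength of the coupling nor on the size of the blocks. For the hidden voter model with arbitrary measurement noise we obtain sharp bounds: a true edge is inflated by a factor between one and two, and a false reverse edge always appears. In general, every real matrix occurs. In particular, there are rapidly mixing models in which maximum likelihood is consistent and IBPF reverses every edge of the network.

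## 1 Introduction

Section 1.1 poses the question and reviews earlier work, Section 1.2 lists the contributions, and Section 1.3 outlines the paper.

### 1.1 Background and motivation

One reason to fit a spatiotemporal partially observed Markov process (POMP) is to learn which locations drive which others, and how strongly. The IBPF algorithm of Ning and Ionides (2023) makes such fits feasible. It combines iterated filtering (Ionides et al., 2015) with the block particle filter (Rebeschini and van Handel, 2015), a Monte Carlo relative of the factored filter of Boyen and Koller (1998). Ionides et al. (2024) use IBPF to study the coupling between towns in measles transmission, and point to the weakness of that coupling as the reason blocking works. But when the quantity being estimated is itself small, a small absolute error says little. Does IBPF get weak coupling right?

To answer this we must know what IBPF converges to. Ning and Ionides compare it with unblocked iterated filtering, whose limit under vanishing perturbations is the maximum likelihood estimate (MLE). Their comparison (Theorems 1 and 4 therein) requires the perturbation density to be nearly constant on the parameter space, so it excludes cooling. Convergence under cooling is known without blocking (Chen et al., 2024), and for a related marginalized algorithm with Gaussian likelihoods and dynamically independent units (Wheeler et al., 2025).

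Other work on blocking also leaves the question open. Rebeschini and van Handel (2014, 2015) bound the filtering error at known parameters. Finke and Singh (2017) bound the bias of blocked smoothing functionals, including scores, in terms of the distance to the block boundary; for an edge between blocks that distance is zero. Rimella et al. (2025) prove consistency for a factorized likelihood in a large population limit, where the input to each unit becomes deterministic.

Two related phenomena are known. Measurement noise can create spurious Granger causality when it is left out of the model (Nalatore et al., 2007). Observations also have effects backward in time, which mean-field methods for epidemic inference should retain (Braunstein et al., 2025). In our setting the model, including its noise, is exactly right, and we quantify a distortion produced by the fitting algorithm alone.

### 1.2 Our contributions

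1. **Convergence of IBPF.** With cooled perturbations, IBPF converges to a unique block equilibrium (Theorem 1). The convergence is global in the local parameters, and the admissible coupling does not depend on the number of units.

2. **An exact law for the distortion.** We compute the limit of this equilibrium for long series to first order in the coupling, with a dimension-free remainder (Theorem 2). The first-order error is confined to the edges between blocks, and on each of them it is determined by the two units in isolation.

3. **Sharp bounds and a correction.** For the hidden voter model we find the exact worst case over all measurement densities (Theorem 3). When the units have a common persistence, these bounds imply that an iterated bootstrap restores exact consistency with one unit per block.

4. **No bound in general.** Every $2\times2$ distortion occurs, even when all transition and measurement densities are arbitrarily close to constant (Theorem 4).

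### 1.3 Organization of the paper

Section 2 sets up the model, Section 3 gives the general results, Section 4 applies them, and Section 5 discusses their scope. Appendix A collects the existing results that we use. Appendices B–G contain the proofs.

## 2 Model and analysis setups

We describe the model in Section 2.1, the partition in Section 2.2, and the norms in Section 2.3.

### 2.1 Weakly coupled POMP model on a graph

Let $G=(V,E)$ be a finite graph in which each vertex, or unit, has at most $\Delta-1$ neighbors. Write $u\sim v$ for adjacency. Unit $v$ has Polish state and observation spaces with reference probability measures $\psi^v$ and $\phi^v$. The transition and measurement densities are
$$\prod_{v\in V}f^v(x'^v\mid x;\theta^v)\qquad\text{and}\qquad\prod_{v\in V}g^v(y^v\mid x^v;\alpha^v),$$
where $f^v$ depends on $x$ only through $v$ and its neighbors. The parameter of unit $v$ is
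$$\theta^v=\big(\alpha^v,(\varepsilon^{uv})_{u\sim v}\big).$$
The *local parameter* $\alpha^v$ lies in a compact box $\mathbb A\subset\mathbb R^p$, where $p=0$ is allowed. The real number $\varepsilon^{uv}$ is the *coupling* from $u$ to $v$.

We fix an uncoupled reference point $\theta_0=(\alpha_0^v,0)_{v\in V}$. Expectation for the stationary process with parameter $\theta$ is written $\mathbf E_\theta$, and $\mathbf E=\mathbf E_{\theta_0}$. The data $Y_{1:N}$ come from the stationary process with a parameter $\theta^*$ near $\theta_0$.

### 2.2 Partition of the graph

Let $\mathcal K$ be a partition of $V$ into blocks of size at most $|\mathcal K|_\infty$. An edge is *cut* if its endpoints lie in different blocks, and these blocks are then called adjacent. We write $\theta^K=(\theta^v)_{v\in K}$, $f^K=\prod_{v\in K}f^v$, and similarly for other quantities.

### 2.3 Metrics

We use the maximum norm $|\cdot|$ on parameters and the induced operator norms $\|\cdot\|$. The closed ball of radius $r$ about $\theta_0$ is $B(r)$, and the same symbol denotes its projection onto a block. Unless stated otherwise, constants depend only on $p$, $\Delta$, $|\mathcal K|_\infty$ and the numbers $L,c$ in Assumption 1 below. In particular, they do not depend on $\mathrm{card}(V)$. The value of $C$ may change between occurrences.

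## 3 Main results

We recall the algorithm in Section 3.1 and introduce the game in Section 3.2. Sections 3.3 and 3.4 give the convergence and distortion theorems, and Section 3.5 compares IBPF with maximum likelihood.

### 3.1 Algorithm

The search region is $\mathbb T_\delta=\prod_v\big(\mathbb A\times[-\delta,\delta]^{\deg v}\big)$. IBPF starts with $J$ independent parameter particles, drawn from a product law with full support in $\mathbb T_\delta$. Iteration $m$ gives each particle an initial state drawn from $\psi=\prod_v\psi^v$, and then repeats the following steps for $n=1,\dots,N$.

1. Perturb each $\theta^v$ independently.
2. Propagate the state through the full coupled dynamics.
3. Independently for each block $K$, resample the pairs $(x^K,\theta^K)$ with weights $g^K(Y_n^K\mid x^K;\alpha^K)$.

The output after $M$ iterations is $\Theta^M_1,\dots,\Theta^M_J$.

We take the perturbation density in iteration $m$ to be bounded, positive at those points of the search region within $\sigma_m>0$ of the current value, and zero elsewhere. We assume $\sum_m\sigma_m<\infty$. This covers truncated Gaussian perturbations with geometric cooling.

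### 3.2 Preliminary analysis

As $J\to\infty$, a block sees its neighbors only through their current filtering distributions. An *environment* is a family $\nu=(\nu_n^K)$ of laws for the block states, with bounded log-densities. Given an environment and a value $\vartheta$ of $\theta^K$, the *surrogate model* for $K$ has initial law $\psi^K$, measurement density $g^K$, and transition density at step $n$
$$\int f^K(x'^K\mid x;\vartheta)\prod_{K'\ne K}\nu_{n-1}^{K'}(dx^{K'}).$$
Let $\lambda_n^K(\vartheta;\nu)$ be its log predictive density for $Y_n^K$, and put
$$\ell_N^K(\vartheta;\nu)=\frac1N\sum_{n=1}^N\lambda_n^K(\vartheta;\nu).$$

The block filter at a fixed parameter $\theta$ is the environment $\nu[\theta]$, defined recursively, in which each $\nu_n^K[\theta]$ is the filter of the surrogate model at $\theta^K$. We abbreviate $\lambda_n^K(\vartheta;\nu[\theta])$ to $\lambda_n^K(\vartheta,\theta)$, and likewise for $\ell_N^K$.

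**Definition.** A point $\theta\in\mathbb T_\delta$ is a *block equilibrium* if, for every $K$, the value $\theta^K$ maximizes $\ell_N^K(\,\cdot\,,\theta)$ over $\mathbb T_\delta^K$.

Each block thus fits its own data, taking the filters of the others as given. The notion is in the spirit of the Berk–Nash equilibrium of Esponda and Pouzo (2016).

Let $U_n^K$ be the stationary version of $\nabla_\vartheta\lambda_n^K(\theta_0^K,\theta_0)$, constructed in Appendix B. The information available to block $K$ is $H^K=\mathbf E[U_0^K(U_0^K)^\top]$.

### 3.3 Convergence to the block equilibrium

**Assumption 1.** There are $L,c>0$ such that the following hold for all units and blocks.

1. For $\alpha^v\in\mathbb A$ and $|\varepsilon^{uv}|\le c$, the functions $\log f^v$ and $\log g^v$, and their parameter derivatives up to order five, are bounded by $L$.
2. When all couplings into $v$ vanish, $f^v$ depends on $x$ only through $x^v$. At $\theta_0$,
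$$\frac{\partial\log f^v}{\partial\varepsilon^{uv}}=\xi^u(x^u)\,\zeta^v(x^v,x'^v),\qquad |\xi^u|,|\zeta^v|\le L,\qquad \mathbf E\,\xi^u(X_0^u)=0.$$
3. The point $\alpha_0^v$ is at distance at least $c$ from the boundary of $\mathbb A$. For the observations of the isolated unit, the Kullback–Leibler rate of the law at $\alpha_0^v$ relative to the law at $\alpha\in\mathbb A$ is at least $c|\alpha-\alpha_0^v|^2$.
4. $H^K\succeq cI$.

Here $\xi^u$ is the signal that $u$ emits and $\zeta^v$ is the response of $v$. Suppose the neighbors act through $\iota^v+\sum_u\varepsilon^{uv}\xi^u$, with an estimated immigration rate $\iota^v$. Then centering $\xi^u$ merely redefines $\iota^v$. Conditions (3) and (4) express identifiability. Since $L$ is arbitrary, the units may mix slowly.

**Theorem 1.** *Under Assumption 1 there are constants $\delta_*>0$ and $C_0\ge1$ with the following property. Let $0<\delta\le\delta_*$ and $|\theta^*-\theta_0|\le\delta/C_0$. Almost surely, for all sufficiently large $N$, there is exactly one block equilibrium $\widehat\theta_N$, and for every $\eta>0$,*
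$$\lim_{M\to\infty}\lim_{J\to\infty}\mathbf P\big(|\Theta_1^M-\widehat\theta_N|>\eta\ \big|\ Y_{1:N}\big)=0 .$$

The proof is in Appendices C and D. It shows that if all swarms concentrate within distance $r$ of the equilibrium, then selection drives them within $r/2$. This follows the pattern of iterated elimination of dominated strategies under replicator dynamics (Samuelson and Zhang, 1992).

The difficulty is that the score for a coupling depends on the environment at order one, however weak the coupling is. We overcome this by showing that a swarm moves slowly within a pass, so that this dependence averages out.

### 3.4 The distortion of weak coupling

For an isolated stationary unit at $\theta_0$, put $\xi_n=\xi(X_n)$ and $\zeta_n=\zeta(X_n,X_{n+1})$. Define the filtered signal and the smoothed response by
$$\widehat\xi_n=\mathbf E[\xi_n\mid Y_{\le n}],\qquad \overline\zeta_n=\mathbf E[\zeta_n\mid Y_t,\ t\in\mathbb Z].$$
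For a cut edge $\{u,v\}$, set
$$
\begin{aligned}
H_{uv}&=\sum_{k\in\mathbb Z}\mathbf E\big[\widehat\xi^u_k\,\widehat\xi^u_0\big]\ \mathbf E\big[\overline\zeta^v_k\,\overline\zeta^v_0\big],\\
P_{uv}&=\frac1{H_{uv}}\sum_{k\ge1}\mathbf E\big[\widehat\xi^u_k\,(\xi^u_0-\widehat\xi^u_0)\big]\ \mathbf E\big[\overline\zeta^v_k\,\overline\zeta^v_0\big],\\
Q_{uv}&=\frac1{H_{uv}}\sum_{k\ge1}\mathbf E\big[\widehat\xi^u_k\,\zeta^u_0\big]\ \mathbf E\big[\overline\zeta^v_k\,\xi^v_0\big].
\end{aligned}\tag{1}
$$
Let $\Gamma$ be the linear map that fixes the local parameters and the couplings inside blocks, and acts on $(\varepsilon^{uv},\varepsilon^{vu})^\top$, for each cut edge, by
$$\Gamma_{\{u,v\}}=\begin{pmatrix}1+P_{uv}&Q_{uv}\\ Q_{vu}&1+P_{vu}\end{pmatrix}.$$

**Theorem 2.** *In the setting of Theorem 1, $\widehat\theta_N\to b(\theta^*)$ almost surely, where $b$ is deterministic and*
$$\big|b(\theta^*)-\theta_0-\Gamma(\theta^*-\theta_0)\big|\le C|\theta^*-\theta_0|^2,\qquad \|Db(\theta^*)-\Gamma\|\le C|\theta^*-\theta_0| .$$

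Take $\alpha_0=\alpha^*$. The local parameters and the couplings inside blocks then have bias $O(|\varepsilon^*|^2)$. On a cut edge, IBPF reports
$$(1+P_{uv})\,\varepsilon^{*uv}+Q_{uv}\,\varepsilon^{*vu}+O(|\varepsilon^*|^2)$$
in place of $\varepsilon^{*uv}$. The coefficients in (1) do not involve the partition. Larger blocks therefore cut fewer edges, but leave the first-order error on each remaining cut edge unchanged.

The cause is that the exact score pairs the response of $v$ with the *smoothed* signal of $u$, whereas IBPF pairs it with the *filtered* signal. Later reports from $u$ reveal what $u$ transmitted earlier. IBPF cannot use them in that way, and it compensates through $P_{uv}$. When $v$ drives $u$, reports from $u$ also reveal the state of $v$. IBPF can use this information only by positing an influence of $u$ on $v$, which gives $Q_{uv}$.

### 3.5 MLEs

**Corollary 1.** *Consider the setting of Theorem 1.*

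*(i) Suppose that $\Gamma$ is invertible and that $\delta$ is small enough, depending also on $\|\Gamma^{-1}\|$. Then the MLE over $B(\delta)$ is strongly consistent. If $b(\theta^*)\ne\theta^*$, then almost surely, for all large $N$, the limit of IBPF does not maximize the likelihood.*

*(ii) Suppose that $\|\Gamma-I\|<1$ and that $\theta^*$ is close enough to $\theta_0$, depending also on $\delta$ and $\|\Gamma-I\|$. Almost surely, for all large $N$, the recursion*
$$\theta_{(0)}=\widehat\theta_N,\qquad \theta_{(i+1)}=\theta_{(i)}+\widehat\theta_N-b(\theta_{(i)})\tag{2}$$
*converges geometrically, and its limit tends to $\theta^*$ as $N\to\infty$.*

Recursion (2) is the iterated bootstrap of Kuk (1995), a form of indirect inference (Gouriéroux et al., 1993). By Theorems 1 and 2, $b(\theta)$ can be approximated by running IBPF on a long series simulated at $\theta$. The correction removes the bias at all orders in the coupling.

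## 4 Application and performance analysis

Section 4.1 bounds the distortion in a standard interacting particle system. Section 4.2 shows that no bound holds in general.

### 4.1 The hidden voter model

Let $X_n^v\in\{-1,1\}$, and let
$$\mathbf P(X_{n+1}^v=x'\mid X_n=x)=\tfrac12\Big[1+x'\Big(a_vx^v+\sum_{u\sim v}\varepsilon^{uv}x^u\Big)\Big],\qquad 0<a_v<1 .$$
For nonnegative couplings, unit $v$ keeps its state with probability $a_v$, copies $u$ with probability $\varepsilon^{uv}$, and otherwise tosses a fair coin. The measurement densities may differ between units. We require only that they be bounded above and away from zero, and that the two states give different observation laws.

Assumption 1 holds, for example, if each block is a single unit and the pairs $(a_v,g^v)$ are known and come from a finite list. Estimating these pairs as well does not change $\Gamma_{\{u,v\}}$.

**Theorem 3.** *For all such measurement densities,*
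$$0<P_{uv}\le\frac{a_ua_v(1-a_u^2)}{1-a_u^2a_v^2},\qquad 0<Q_{uv}\le\frac{a_v^2}{1+a_ua_v}\max\Big\{1,\frac{1-a_u^2}{1-a_ua_v}\Big\}.$$
*For each $a_u,a_v$, each upper bound is the supremum over measurement densities.*

Both bounds are below one, and both have supremum one over $a_u,a_v$. To first order, a one-way coupling across a cut edge is therefore always overestimated, by a factor below two. It is always accompanied by a false reverse coupling, which is weaker than the true one.

When $a_v\equiv a$, both bounds equal $a^2/(1+a^2)$, and they are approached together as the measurements become uninformative. For $a=0.9$, the true pair $(\varepsilon,0)$ is then learned as approximately $(1.45\varepsilon,\,0.45\varepsilon)$. For any measurement densities we have $\|\Gamma-I\|\le2a^2/(1+a^2)<1$, so both parts of Corollary 1 apply.

### 4.2 Arbitrary distortions

**Theorem 4.** *Let $\Gamma^\circ$ be any real $2\times2$ matrix, and let $0<\epsilon<1$. There is a model with two units, each having 32 states and binary observations, such that:*

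- *all densities $f^v,g^v$ lie in $[\epsilon,\epsilon^{-1}]$;*
- *Assumption 1 holds with $p=0$ and one unit per block;*
- *$\Gamma_{\{u,v\}}=\Gamma^\circ$.*

*If $\Gamma^\circ$ is symmetric with equal diagonal entries, the units can be taken identical. The same distortion then occurs on every edge of any graph of bounded degree.*

Choosing $\Gamma^\circ=-I$ flips the sign of every coupling. Choosing $\Gamma^\circ=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ gives
$$b(\theta^*)^{uv}=\varepsilon^{*vu}+O(|\varepsilon^*|^2)\qquad\text{for all }u\sim v,$$
so IBPF learns the network with every arrow reversed. In both cases the MLE over the same search region is consistent, by Corollary 1.

## 5 Discussion and extensions

### 5.1 Discussion

The results support IBPF for the task in the experiments of Ning and Ionides (2023), which is to learn local parameters. They do not support reading its output as an MLE when couplings between blocks are estimated. This contradicts none of the numbered theorems of that paper, because their error bounds exclude small perturbations and contain a bias term that does not vanish.

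Our limits are taken in the order $J$, $M$, $N$. The coupling threshold and the remainder in Theorem 2 are dimension-free, but the required $N$ and $M$ may depend on the graph. We do not give a particle bound uniform in $M$. As in the earlier theory of block filters, the densities are bounded above and below, which excludes the measles model itself.

### 5.2 Extensions

Formula (1) needs only single-unit filters and smoothers, so it can be evaluated before a network is fitted. Since state spaces are general, a strongly interacting cluster can be treated as one unit. We have not analyzed strong coupling between blocks, or the shared parameters of Ionides et al. (2024).

## Appendix A. Existing results

**(A1)** (Rebeschini and van Handel, 2015, Lemma 4.2 and Corollary 4.21.) For random probability measures, let
$$\operatorname{dist}(\mu,\mu')=\sup_{|\varphi|\le1}\|\mu(\varphi)-\mu'(\varphi)\|_{L^2}.$$
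Reweighting both measures by a positive function $\Lambda$ and normalizing multiplies this distance by at most $2\sup\Lambda/\inf\Lambda$. Let $\mu_J$ be the empirical measure of $J$ independent draws from $\mu$. The products of the marginals of $\mu$ and of $\mu_J$ over any $l$ blocks are at distance at most $4l/\sqrt J$.

**(A2)** (Cappé et al., 2005, Section 4.3.) Suppose the transition density of a hidden Markov model lies in $[\epsilon,\epsilon^{-1}]$. Conditionally on observations, the hidden process is a Markov chain whose kernels have Dobrushin coefficient at most $\rho_0=1-\epsilon^2$.

We use the following standard consequences under $\mathbf E$, for bounded functions $W_t$ of $(X_t^K,X_{t+1}^K,Y_{t+1}^K)$. Conditional covariances decay at rate $\rho_0$. Restarting the filter at time $t-j$ changes conditional expectations of $W_t$ by at most $C\rho_0^j$. Finally, by Bayes' rule,
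$$d_nW_t:=\mathbf E[W_t\mid Y_{\le n}]-\mathbf E[W_t\mid Y_{<n}]\quad\text{satisfies}\quad|d_nW_t|\le C\rho_0^{|n-t|}.\tag{3}$$

**(A3)** (A special case of Douc et al., 2011, Theorem 1.) Suppose the densities of a hidden Markov model are bounded above and away from zero, and are uniformly Lipschitz in a parameter ranging over a compact set. If the stationary law of the observations determines the parameter, then the MLE is strongly consistent.

## Appendix B. Preparation

We identify a law on a block with its log-density modulo constants, and use the oscillation as the norm. For families of laws we take the maximum over blocks. The surrogate filter satisfies $q_0=0$ and $q_n[\vartheta;\nu]=\Phi_n^K(q_{n-1},\nu_{n-1},\vartheta)$, where
$$\Phi_n^K(q,\nu,\vartheta)(x')=\log g^K(Y_n^K\mid x';\vartheta)+\log\int f^K(x'\mid x;\vartheta)\,e^{q(x^K)+\sum_{K'}\nu^{K'}(x^{K'})}\psi(dx).$$
The sum is over the blocks adjacent to $K$. The block filter satisfies $\nu_n^K[\theta]=\Phi_n^K(\nu^K_{n-1}[\theta],\nu_{n-1}[\theta],\theta^K)$.

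The first lemma adapts the usual forgetting of tangent filters (Le Gland and Mevel, 2000) to this recursion.

**Lemma 1.** *There are constants $\delta_1>0$, $\rho<1$ and $R\ge1$ such that the following hold for parameters in $B(\delta_1)$.*

*(i) The parameter derivatives up to order four of $\nu_n[\theta]$ and $\lambda_n^K(\vartheta,\theta)$ are bounded by $C$. So are those of $q_n[\vartheta;\nu]$ and $\lambda_n^K(\vartheta;\nu)$, for every fixed environment.*

*(ii) For any two environments,*
$$|\nabla_\vartheta\lambda_n^K(\vartheta;\nu)-\nabla_\vartheta\lambda_n^K(\vartheta;\nu')|\le C\sum_{s<n}(n-s)\rho^{n-s}\|\nu_s-\nu'_s\|.$$

*(iii) Let $S_j$ consist of the sites $(v,t)$ with $n-j<t\le n$ and $v$ in a block at most $\lceil j/R\rceil$ adjacency steps from $K$. Then $\sum_{j\ge1}\mathrm{card}(S_j)^2\rho^{j/4}\le C$. Consider two runs that start no later than $n-j$ and use data agreeing on $S_j$. Their values of $\lambda_n^K(\vartheta,\theta)$, and of its derivatives up to order three, differ by at most $C\rho^{j/4}$.*

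**Proof.** Let $\Pi_{x'}$ be the probability measure proportional to the integrand in $\Phi_n^K$. Derivatives of the logarithm of the integral are sums of joint cumulants of bounded functions under $\Pi_{x'}$. Hence $\Phi_n^K$ and its derivatives up to order five are bounded, uniformly in $q$, $\nu$ and the data. The same holds for $\lambda_n^K$ as a function of $(q_{n-1},\nu_{n-1},\vartheta)$.

We have $(D_q\Phi_n^K\,\dot q)(x')=\Pi_{x'}(\dot q)$. All the $\Pi_{x'}$ dominate $e^{-2L|\mathcal K|_\infty}$ times a common probability measure, so
$$\|D_q\Phi_n^K\|\le\rho_0:=1-e^{-2L|\mathcal K|_\infty}.$$
At $\vartheta=\theta_0^K$, the argument $\nu$ contributes only an additive constant. Hence $\|D_\nu\Phi_n^K\|\le C|\vartheta-\theta_0^K|$.

Put $\rho=(1+\rho_0)/2$. At most $(\Delta|\mathcal K|_\infty)^d$ blocks lie within $d$ steps of $K$, so a large $R$ makes the sum in (iii) finite. Choose $\delta_1\le c/2$ such that
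$$\|D_\nu\Phi_n^K\|\le\kappa:=(1-\rho_0)\rho^R/2\qquad\text{on }B(2\delta_1).$$
The joint recursion for $z_n=(q_n,\nu_n[\theta])$ then contracts by $\rho_0+\kappa\le\rho$. By the chain rule and induction on $i\le4$, its parameter derivatives satisfy $\|D^iz_n\|\le\rho\|D^iz_{n-1}\|+C$. The same argument applies in a fixed environment. This proves (i), in fact on $B(2\delta_1)$.

For (ii), write $\dot q=D_\vartheta q$ and iterate
$$
\begin{aligned}
\|q_n-q_n'\|&\le\rho\|q_{n-1}-q_{n-1}'\|+C\|\nu_{n-1}-\nu'_{n-1}\|,\\
\|\dot q_n-\dot q_n'\|&\le\rho\|\dot q_{n-1}-\dot q_{n-1}'\|+C\|q_{n-1}-q'_{n-1}\|+C\|\nu_{n-1}-\nu'_{n-1}\|.
\end{aligned}
$$

For (iii), put $d=\lceil j/R\rceil$. Let $\omega_t(i)$ be the largest discrepancy between the two runs at time $t$, over $q_t$ and the blocks within $i$ steps of $K$. It is always bounded. For $i\le d$ and $n-j<t\le n$,
$$\omega_t(i)\le\rho_0\,\omega_{t-1}(i)+\kappa\,\omega_{t-1}(i+1).$$
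Induction on $t$ gives $\omega_t(i)\le C(\rho^{t-n+j}+\rho^{R(d+1-i)})$. Thus the two values of $\lambda_n^K$ differ by at most $C\rho^j$ on $B(2\delta_1)$.

Restrict this difference to a line through a point of $B(\delta_1)$, and call the restriction $\varphi$. The interpolation inequality
$$|\varphi^{(i)}(0)|\le C\Big(t^{-i}\sup_{[-t,t]}|\varphi|+t^{4-i}\sup_{[-t,t]}|\varphi^{(4)}|\Big),$$
with $t=\delta_1\rho^{j/4}$, gives the bound for directional derivatives of order $i\le3$. Polarization gives it for mixed derivatives. ∎

The next proof uses the backward ancestry construction from perfect simulation (Ferrari et al., 2002).

**Lemma 2.** *After decreasing $\delta_1$, the following holds. If $F$ is a bounded function of the data on a finite set $S$ of sites, then $\theta\mapsto\mathbf E_\theta F$ is $C^2$ on $B(\delta_1)$. Its first two derivatives are bounded by $C\,\mathrm{card}(S)^2\sup|F|$.*

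**Proof.** Let $f_0^v$ be the transition density at $\theta_0$. Put $\gamma=e^{-L}/2$ and $\gamma'=\gamma/(2\Delta)$. Then
$$f^v=\gamma\cdot1+(1-\gamma-\gamma')\,\frac{f_0^v-\gamma-\gamma'}{1-\gamma-\gamma'}+\gamma'\Big(1+\frac{f^v-f_0^v}{\gamma'}\Big).$$
For small $\delta_1$ this is a mixture of three densities. Only the third depends on $\theta$, and it lies in $[1/2,3/2]$.

Mark each site independently with the component that it uses. The law of the marks does not depend on $\theta$. According to its mark, a site has no parent, one parent, or at most $\Delta$ parents at the preceding time. The mean number of parents is at most $1-\gamma/2$. Comparison with a subcritical branching process shows that the set $\mathcal A$, consisting of $S$ and its ancestors, has mean squared size at most $C\,\mathrm{card}(S)^2$.

Given the marks, $F$ is integrated against a product of at most $2\,\mathrm{card}(\mathcal A)$ densities. Those that depend on $\theta$ have bounded logarithmic derivatives. The first two derivatives of this integral are therefore at most $C\,\mathrm{card}(\mathcal A)^2\sup|F|$. Averaging over the marks finishes the proof. ∎

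We record three consequences.

*Stationary versions.* By Lemma 1(iii), we may let the starting time tend to $-\infty$. This gives stationary versions of $\lambda_n^K(\vartheta,\theta)$ and its first three derivatives, within $C\rho^{n/4}$ of the original ones. Expectations always refer to these versions. The data are mixing, so time averages of $\lambda_n^K$ and its first two derivatives converge almost surely. By equicontinuity, the convergence is uniform in the parameters.

*Smoothness in $\theta^*$.* Freeze the data outside $S_j$ at fixed values and telescope in $j$. Each stationary version becomes a sum $\sum_jF_j$, where $F_j$ depends only on $S_j$ and $\sup|F_j|\le C\rho^{j/4}$. By Lemma 2, its expectation has two bounded derivatives in $\theta^*$. In particular,
$$\Psi(\theta,\theta^*):=\big(\mathbf E_{\theta^*}\nabla_\vartheta\lambda_0^K(\theta^K,\theta)\big)_{K\in\mathcal K}$$
is jointly $C^2$ on $B(\delta_1)^2$, with derivatives bounded by $C$. The same arguments, with no environment, apply to the log predictive density of an isolated unit at any $\alpha\in\mathbb A$.

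*Identities at zero coupling.* Given the past, $e^{\lambda_n^K(\vartheta,\theta)}$ is a probability density in $Y_n^K$. At $\vartheta=\theta_0^K$ it is the true conditional density under $\theta_0$, whatever $\theta$ is. Hence
$$\mathbf E\big[\nabla_\vartheta\lambda_n^K(\theta_0^K,\theta)\mid Y_{<n}\big]=0\ \text{ for all }\theta,\qquad \mathbf E\,\nabla_\vartheta^2\lambda_n^K(\theta_0^K,\theta_0)=-H^K.\tag{4}$$
Differentiating the first identity shows that the stationary version of
$$Z_n^K:=D_\theta\nabla_\vartheta\lambda_n^K(\theta_0^K,\theta_0)$$
is a bounded martingale difference sequence under $\theta_0$. Since $D_\nu\Phi=0$ at $\theta_0$, only the boundedly many columns of $Z_n^K$ belonging to blocks adjacent to $K$ can be nonzero. With $H=\bigoplus_KH^K$, we obtain
$$\Psi(\theta_0,\theta_0)=0,\qquad D_\theta\Psi(\theta_0,\theta_0)=-H,\qquad\|H^{-1}\|\le C.\tag{5}$$

## Appendix C. Proofs for locating the equilibrium

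Throughout, $\delta$ and $\theta^*$ are as in Theorem 1, with $C_0$ large and $\delta_*$ small.

**Proposition 1.** *The function $\Psi(\cdot,\theta^*)$ has a unique zero $b(\theta^*)$ in $B(\delta)$, and $\|D^2b\|\le C$. Almost surely, for all large $N$, there is $\widehat\theta_N\in B(\delta)$ with $\nabla_\vartheta\ell_N^K(\widehat\theta_N^K,\widehat\theta_N)=0$ for every $K$. Moreover $\widehat\theta_N\to b(\theta^*)$.*

**Proof.** By (5), the map $\theta\mapsto\theta+H^{-1}\Psi(\theta,\theta^*)$ has Lipschitz constant at most $C\delta\le1/4$ on $B(\delta)$. It moves $\theta_0$ by at most $C|\theta^*-\theta_0|\le\delta/4$. It therefore has a unique fixed point, which is interior. The implicit function theorem gives
$$Db=-(D_\theta\Psi)^{-1}D_{\theta^*}\Psi,\tag{6}$$
and differentiating again bounds $D^2b$.

The empirical counterpart of $\Psi$ converges to it in $C^1$, almost surely. For large $N$ it too defines a contraction of $B(\delta)$, and its fixed point converges to $b(\theta^*)$. ∎

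Now consider one pass of IBPF with $J=\infty$ and no perturbations, started from a product swarm. Each block updates its parameter law $w_n^K$ by Bayes' rule in its surrogate model. Its state marginal $\nu_n^K$ is the mixture of the laws $q_n[\vartheta;\nu]$ over $w_n^K(d\vartheta)$. We call $\nu$ an *$r$-environment* if the initial swarm is supported within distance $r$ of $\widehat\theta_N$. Let $\overline\theta_n$ be the mean of the swarm at step $n$.

**Lemma 3.** *If $r+\delta\le\delta_1$, then every $r$-environment satisfies*
$$|\overline\theta_n-\overline\theta_{n-1}|\le Cr^2\qquad\text{and}\qquad\|\nu_n-\nu_n[\overline\theta_n]\|\le Cr^2 .$$

**Proof.** The density $dw_n^K/dw_{n-1}^K$ is proportional to $e^{\lambda_n^K(\vartheta;\nu)}$, so it equals $1+O(r)$ by Lemma 1(i). The support has diameter at most $2r$, which gives the first bound.

The normalized density of $q_n[\vartheta;\nu]$ is bounded below and has bounded second derivatives in $\vartheta$. Expand it about $\overline\theta_n^K$. The linear term averages to zero, so $\nu_n^K=q_n[\overline\theta_n^K;\nu]+O(r^2)$. Using this at times $n$ and $n-1$, together with the first bound, gives
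$$\nu_n^K=\Phi_n^K(\nu_{n-1}^K,\nu_{n-1},\overline\theta_n^K)+O(r^2).$$
Also $\|\nu_{n-1}[\overline\theta_n]-\nu_{n-1}[\overline\theta_{n-1}]\|\le Cr^2$. Contraction therefore yields
$$\|\nu_n-\nu_n[\overline\theta_n]\|\le\rho\,\|\nu_{n-1}-\nu_{n-1}[\overline\theta_{n-1}]\|+Cr^2 .$$
The left side vanishes at $n=0$, so the second bound follows. ∎

**Proposition 2.** *There is a constant $r_0>0$ such that, almost surely for all large $N$, the following hold for every $K$ and every $\vartheta\in\mathbb T_\delta^K$.*

*(i) If $|\vartheta-\widehat\theta_N^K|>r_0$, then in every environment*
$$\ell_N^K(\vartheta;\nu)-\ell_N^K(\widehat\theta_N^K;\nu)\le-cr_0^2/32 .$$

*(ii) If $0<r\le r_0$ and $|\vartheta-\widehat\theta_N^K|>r/2$, then in every $r$-environment*
$$\ell_N^K(\vartheta;\nu)-\ell_N^K(\widehat\theta_N^K;\nu)\le-cr^2/32 .$$

**Proof.** We choose a large integer $T$, then a small $r_0\le\delta_1/2$, and then a small $\delta_*\le r_0/2$.

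(i) By Assumption 1(1), $\ell_N^K(\cdot\,;\nu)$ is $C$-Lipschitz in every environment. Setting its couplings to zero changes it by at most $C\delta$, and leaves the sum of the normalized log-likelihoods of the isolated units. By the ergodic theorem, Lemma 2 and Assumption 1(3), the difference in (i) is at most
$$-c\sum_{v\in K}|\alpha^v-\alpha_0^v|^2+C\delta+o(1),$$
uniformly in $\vartheta$ and $\nu$. Some $|\alpha^v-\alpha_0^v|$ exceeds $r_0/2$. This proves (i) once $\delta_*$ is small compared with $r_0^2$.

(ii) By (i), we may assume $|\vartheta-\widehat\theta_N^K|\le r_0$, so that all parameters below lie in $B(2r_0)$. By (4) and Assumption 1(4), the Hessian $\nabla^2_\vartheta\ell_N^K(\vartheta,\widehat\theta_N)$ is at most $-(c/2)I$ there, for small $r_0$ and large $N$. Thus
$$\ell_N^K(\vartheta,\widehat\theta_N)-\ell_N^K(\widehat\theta_N^K,\widehat\theta_N)\le-\frac c4|\vartheta-\widehat\theta_N^K|^2.\tag{7}$$

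Lemma 3 gives $\|\nu_s-\nu_s[\overline\theta_n]\|\le C(1+n-s)r^2$ for $s\le n$. By Lemma 1(ii) and Taylor's theorem,
$$
\begin{aligned}
\nabla_\vartheta\lambda_n^K(\vartheta;\nu)&=\nabla_\vartheta\lambda_n^K(\vartheta,\overline\theta_n)+O(r^2)\\
&=\nabla_\vartheta\lambda_n^K(\vartheta,\widehat\theta_N)+Z_n^K(\overline\theta_n-\widehat\theta_N)+O(r_0r).
\end{aligned}
$$
The vector $\overline\theta_n$ may depend on all the data, so the middle term need not be a martingale difference. We use its slow variation instead.

Divide time into windows of length $T$. Within a window, $\overline\theta_n$ moves by at most $CTr^2$. Let $A_N$ be the average, over complete windows, of $\|T^{-1}\sum_{n\in\text{window}}Z_n^K\|$. Then
$$|\nabla_\vartheta\ell_N^K(\vartheta;\nu)-\nabla_\vartheta\ell_N^K(\vartheta,\widehat\theta_N)|\le Cr\,(A_N+Tr_0+T/N).\tag{8}$$
The quantity $A_N$ does not involve the swarm or $r$. Almost surely,
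$$A_N\to\mathbf E_{\theta^*}\Big\|\frac1T\sum_{n=1}^TZ_n^K\Big\|\le\frac C{\sqrt T}+C_T|\theta^*-\theta_0| .$$
The first term bounds the expectation under $\theta_0$, by the martingale property and the bounded number of nonzero entries. The second follows from Lemma 2 and the telescoping argument of Appendix B.

Our order of choices makes the bracket in (8) as small as we wish for large $N$. Integrating (8) along the segment from $\widehat\theta_N^K$ to $\vartheta$, and using (7), gives
$$\ell_N^K(\vartheta;\nu)-\ell_N^K(\widehat\theta_N^K;\nu)\le-\frac c4|\vartheta-\widehat\theta_N^K|^2+\frac{cr}{16}|\vartheta-\widehat\theta_N^K| .$$
For $|\vartheta-\widehat\theta_N^K|>r/2$, this is at most $-cr^2/32$. ∎

## Appendix D. Proof of Theorem 1

Fix the data and an $N$ for which Propositions 1 and 2 hold.

**Step 1. The equilibrium.** The environment $\nu[\widehat\theta_N]$ is an $r$-environment for every $r>0$. By Proposition 2(ii), $\widehat\theta_N$ is therefore a block equilibrium. Suppose that $\theta'$ is another, at distance $r>0$. Part (i) gives $r\le r_0$. Then $\nu[\theta']$ is an $r$-environment, and part (ii) gives $r\le r/2$, a contradiction.

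**Step 2. The particle limit.** In the notation of Ning and Ionides (2023), a step of IBPF is $\mathsf C_n\mathsf B\mathsf S^J\mathsf P_n$. From right to left, these operators perform prediction, sampling, replacement by the product of block marginals, and reweighting. The ideal recursion omits $\mathsf S^J$.

The kernel $\mathsf P_n$ has a bounded density with respect to a finite measure. By Minkowski's inequality, it turns a bound on $\operatorname{dist}$ into a bound on the root mean square total variation distance. The operator $\mathsf B$ is Lipschitz in total variation. By (A1) and induction over the $MN$ steps, the particle approximation converges in $\operatorname{dist}$ to the ideal recursion as $J\to\infty$.

It remains to show that the ideal swarm $\mu_M=\bigotimes_K\mu_M^K$ concentrates at $\widehat\theta_N$.

**Step 3. Selection.** Let $\nu^{(m)}$ be the environment formed by the state marginals in ideal pass $m$. Put $\ell_{(m)}=\ell_N^K(\cdot\,;\nu^{(m)})$. For any $m_0<M$, the law $\mu_M^K$ is obtained by running the perturbation chain from $\mu_{m_0}^K$ and weighting its path by $\prod_{m_0<m\le M}\breve L_m$. Here $\breve L_m$ is the surrogate likelihood in $\nu^{(m)}$ along the parameter path $\vartheta_{m,1},\dots,\vartheta_{m,N}$. By Assumption 1(1), for every $\vartheta$,
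$$|N^{-1}\log\breve L_m-\ell_{(m)}(\vartheta)|\le C_1\max_n|\vartheta_{m,n}-\vartheta| .$$

Suppose there are $s,\eta>0$ such that, for all large $m$,
$$\ell_{(m)}(\vartheta)\le\ell_{(m)}(\widehat\theta_N^K)-\eta\qquad\text{whenever }|\vartheta-\widehat\theta_N^K|>s.\tag{9}$$
Put $\tau=\eta/(6C_1)$. Choose $m_0$ so that (9) holds for $m>m_0$ and $N\sum_{m>m_0}\sigma_m\le\tau$.

A path ending farther than $s$ from $\widehat\theta_N^K$ has $N^{-1}\log\breve L_m\le\ell_{(m)}(\widehat\theta_N^K)-\eta+C_1\tau$ in each pass. A path starting within $\tau$ of $\widehat\theta_N^K$ has $N^{-1}\log\breve L_m\ge\ell_{(m)}(\widehat\theta_N^K)-2C_1\tau$. Hence
$$\mu_M^K\big(|\vartheta-\widehat\theta_N^K|>s\big)\le\frac{e^{-N(M-m_0)\eta/2}}{\mu_{m_0}^K\big(|\vartheta-\widehat\theta_N^K|\le\tau\big)}\longrightarrow0.\tag{10}$$
The denominator is positive because perturbation and reweighting preserve full support.

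**Step 4. Halving the radius.** Proposition 2(i) gives (9), and so (10), with $s=r_0$ for every block.

Suppose that the convergence in (10) holds for every block with $s=r\le r_0$. Condition $\mu_{m-1}$ on the $r$-ball about $\widehat\theta_N$, and let $\widetilde\nu^{(m)}$ be the $r$-environment generated by the conditioned swarm. The conditioning changes $\mu_{m-1}$ by $o(1)$ in total variation, and $\sigma_m\to0$.

Each state density in a pass is a ratio of integrals over the parameter path. For fixed $N$, the integrands are bounded above and below, and are Lipschitz in the path and in the earlier environment. Induction on $n\le N$ gives $\|\nu_n^{(m)}-\widetilde\nu_n^{(m)}\|\to0$. Thus $\ell_{(m)}-\ell_N^K(\cdot\,;\widetilde\nu^{(m)})\to0$ uniformly.

Proposition 2(ii) now gives (9) with $s=r/2$ and $\eta=cr^2/64$. By induction, the convergence in (10) holds for $s=2^{-i}r_0$ for every $i$. ∎

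## Appendix E. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We have $b(\theta_0)=\theta_0$. By Proposition 1, (5) and (6), it suffices to show that $H^{-1}\mathcal G=\Gamma$, where $\mathcal G=D_{\theta^*}\Psi(\theta_0,\theta_0)$.

Let $\mathsf s_t$ be the score at $\theta_0$ of $(X_{t+1},Y_{t+1})$ given $X_t$. Its coupling coordinates are $\mathsf s_t^{uv}=\xi_t^u\zeta_t^v$, and $\zeta_t^v$ has mean zero given the process up to time $t$. The likelihood ratio formula gives
$$\mathcal G=\sum_{s<0}\mathbf E[U_0\,\mathsf s_s^\top].\tag{11}$$
To justify this, write $U_0=\sum_jF_j$ as in Appendix B. For each $F_j$, differentiate under a chain started at a finite time, and let that time tend to $-\infty$. The chain on the finite graph is uniformly ergodic, so the series converges uniformly in the parameter. Its absolute sum is at most $C_V\,j\sup|F_j|$, where $C_V$ may depend on the graph. We may therefore sum over $j$.

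Apply Fisher's identity in the surrogate model and take increments in time. If $i$ is a local parameter or a coupling inside a block, and $\{u,v\}$ is a cut edge, then
$$U_0^i=\sum_{t<0}d_0\mathsf s_t^i,\qquad U_0^{uv}=\sum_{t<0}\widehat\xi_t^u\;d_0\zeta_t^v.\tag{12}$$
The second formula holds because the surrogate transition averages $\xi^u$ against the filter of $u$. All series converge absolutely by (3).

Under $\mathbf E$ the units are independent. Hence a product has mean zero whenever some unit appears in only one factor and that factor is centered. By (11) and (12), this has three consequences.

- If $i$ is not a cut coordinate, then $\mathcal G_{ij}=H_{ij}=0$ unless $j$ is an uncut coordinate of the same block. In that case $\mathcal G_{ij}=\sum_s\mathbf E[U_0^i\,d_0\mathsf s_s^j]=H_{ij}$.
- The row of $H$ for a cut coordinate $uv$ has only its diagonal entry.
- The row of $\mathcal G$ for a cut coordinate $uv$ has entries only in columns $uv$ and $vu$.

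These last three entries are
$$
\begin{aligned}
H_{uv,uv}&=\sum_{t,s<0}\mathbf E[\widehat\xi_t^u\widehat\xi_s^u]\ \mathbf E[d_0\zeta_t^v\,d_0\zeta_s^v],\\
\mathcal G_{uv,uv}&=\sum_{t,s<0}\mathbf E[\widehat\xi_t^u\xi_s^u]\ \mathbf E[d_0\zeta_t^v\,d_0\zeta_s^v],\\
\mathcal G_{uv,vu}&=\sum_{t,s<0}\mathbf E[\widehat\xi_t^u\zeta_s^u]\ \mathbf E[d_0\zeta_t^v\,d_0\xi_s^v].
\end{aligned}
$$
We may extend the sums to all $t,s\in\mathbb Z$, because $d_0\zeta_t=0$ for $t\ge0$ and $\mathbf E[\widehat\xi_t\zeta_s]=0$ for $s\ge t$. Put $k=t-s$. Stationarity and orthogonality of martingale increments give, for $W=\zeta$ or $W=\xi$,
$$\sum_s\mathbf E[d_0\zeta_{s+k}\,d_0W_s]=\sum_n\mathbf E[d_n\zeta_k\,d_nW_0]=\mathbf E[\overline\zeta_kW_0].$$
Also $\mathbf E[\widehat\xi_k(\xi_0-\widehat\xi_0)]=0$ for $k\le0$. The three entries are therefore $H_{uv}$, $H_{uv}(1+P_{uv})$ and $H_{uv}Q_{uv}$. Thus $H^{-1}\mathcal G=\Gamma$. ∎

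**Proof of Corollary 1.** (i) On $B(\delta)$, the derivative of $\theta\mapsto\Psi(\theta_0,\theta)$ is within $C\delta$ of the invertible matrix $H\Gamma$. For small $\delta$ this map is injective. It depends only on the stationary law of the observations, so that law determines $\theta$, and (A3) applies. The last claim follows because $\widehat\theta_N\in B(\delta)$ and $\widehat\theta_N\to b(\theta^*)$.

(ii) Put $\varrho=(1+\|\Gamma-I\|)/2$. By Theorem 2, $\|Db-I\|\le\varrho$ on some ball $B(\delta')$ with $\delta'\le\delta/C_0$. If $\theta^*$ is close enough to $\theta_0$, then $\theta^*\in B(\delta')$ and eventually $|\widehat\theta_N-\theta_0|\le(1-\varrho)\delta'$. The map in (2) is then a $\varrho$-contraction of $B(\delta')$. Its fixed point lies within $|\widehat\theta_N-b(\theta^*)|/(1-\varrho)$ of $\theta^*$. ∎

## Appendix F. Proof of Theorem 3

Steps 1 and 2 concern one isolated unit, with persistence $a$. Here
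$$\xi_n=X_n,\qquad\zeta_n=\frac{X_{n+1}}{1+aX_nX_{n+1}}=\frac{X_{n+1}-aX_n}{1-a^2}.$$
Put $m_n=\widehat\xi_n$, $p_n=am_{n-1}$, $e_n=m_n-p_n$ and $\kappa=\mathbf Em_0^2>0$. The $e_n$ are martingale differences, so
$$\mathbf E[m_km_0]=\kappa a^{|k|},\qquad\mathbf Ee_0^2=(1-a^2)\kappa.$$

**Step 1. The signal.** Since $X_n$ is binary, regression on it is linear:
$$\mathbf E[X_{n-1}\mid X_n,Y_{<n}]=m_{n-1}+\beta_n(X_n-p_n),\qquad\beta_n=\frac{a(1-m_{n-1}^2)}{1-p_n^2}\in(0,a].\tag{13}$$
By the Markov property, later observations do not change this conditional expectation. Hence $d_nX_s=\beta_{s+1}\cdots\beta_n\,e_n$ for $s\le n$. Define
$$\overline\beta_j=\frac{\mathbf E[\beta_1\cdots\beta_j\,e_j^2]}{\mathbf Ee_0^2}.$$
Then $\overline\beta_0=1$. Bounding the first factor by $a$ and using stationarity gives $0<\overline\beta_{j+1}\le a\overline\beta_j$.

For $k\ge1$ we have $m_k=a^km_0+\sum_{j=1}^ka^{k-j}e_j$. Therefore
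$$0<\mathbf E[m_k(X_0-m_0)]=(1-a^2)\kappa\sum_{j=1}^ka^{k-j}\overline\beta_j\le(1-a^2)\kappa\,k\,a^k,\tag{14}$$
$$\mathbf E[m_k\zeta_0]=\kappa\sum_{j=1}^ka^{k-j}\big(\overline\beta_{j-1}-a\overline\beta_j\big).\tag{15}$$
Every term in (15) is positive.

**Step 2. The response.** Put $\chi(k)=\mathbf E[\overline\zeta_k\overline\zeta_0]$. We claim that for $k\ge0$,
$$0<\chi(k+1)\le a\,\chi(k),\qquad0<\mathbf E[\overline\zeta_kX_0]\le a\,\chi(k).\tag{16}$$

Let $\overline X_n$ be the smoothed state. By (13), $\overline X_0-m_0=\beta_1(\overline X_1-p_1)$. It follows that
$$\overline\zeta_0=\frac{\overline X_1-p_1}{1-p_1^2},\qquad\overline X_0-m_0=a(1-m_0^2)\,\overline\zeta_0,\qquad\overline\zeta_0=\frac{e_1+a(1-m_1^2)\,\overline\zeta_1}{1-p_1^2}.\tag{17}$$
Write $\mathbf E[\overline\zeta_0\overline\zeta_k\mid Y_{\le0}]=F_k(m_0)$. Since $\mathbf E[\overline\zeta_{k+1}\mid Y_{\le1}]=0$, the last identity in (17) gives
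$$F_{k+1}(m_0)=a\,\mathbf E\Big[\frac{1-m_1^2}{1-p_1^2}F_k(m_1)\ \Big|\ Y_{\le0}\Big].\tag{18}$$

We show by induction that each $F_k$ is a nonzero positive mixture of the functions $m\mapsto1/(1+\tau m)$ with $|\tau|\le a$.

Write the law of $Y_{\ge1}$ given $X_1=x$ as $(1+xT)\,dW$. Here $W$ is the average of the two laws, $|T|\le1$, and $T$ is not almost everywhere zero. Bayes' rule gives $\overline\zeta_0=T/(1+p_1T)$, so
$$F_0(m)=\int\frac{T^2}{1+aTm}\,dW .$$
For the induction step, write $g(y\mid x)=w(y)(1+x\,t(y))$ with $|t|<1$. The predictive density of $Y_1$ is $w(1+tp_1)$, and $m_1=(p_1+t)/(1+tp_1)$. Substitution shows that (18) sends $1/(1+\tau m)$ to
$$a\int\frac{w\,(1-t^2)}{1+\tau t+a(t+\tau)m}\,d\phi .$$
Since $|t+\tau|\le1+\tau t$, this is again such a mixture.

On $[-1,1]$, the function $1/(1+\tau m)$ is convex. The function $(1-m^2)/(1+\tau m)$ is concave, with second derivative $-2(1-\tau^2)/(1+\tau m)^3$. Thus $F_k$ is positive and convex, while $(1-m^2)F_k$ is concave. Since $\mathbf E[m_1\mid Y_{\le0}]=p_1$, two applications of Jensen's inequality to (18) give
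$$\chi(k+1)\le a\,\mathbf EF_k(p_1)\le a\,\mathbf EF_k(m_1)=a\,\chi(k).$$
Finally, $\mathbf E[\overline\zeta_km_0]=0$, so (17) gives $\mathbf E[\overline\zeta_kX_0]=a\,\mathbf E[(1-m_0^2)F_k(m_0)]$. This proves (16).

**Step 3. The bounds.** We have
$$H_{uv}=\kappa_u\sum_{k\in\mathbb Z}a_u^{|k|}\chi_v(k)>0 .$$
By (14)–(16), $P_{uv}$ and $Q_{uv}$ are positive. They are at most the means of
$$\varphi_1(k)=\frac{(1-a_u^2)|k|}2\qquad\text{and}\qquad\varphi_2(k)=\frac{a_v}2\sum_{j=1}^{|k|}a_u^{-j}\big(\overline\beta^u_{j-1}-a_u\overline\beta^u_j\big),$$
respectively, under the law on $\mathbb Z$ proportional to $a_u^{|k|}\chi_v(k)$.

Both functions increase with $|k|$, while $\chi_v(k)/a_v^{|k|}$ is nonincreasing in $|k|$. By Chebyshev's association inequality, the means can only increase when we pass to the law proportional to $z^{|k|}$, where $z=a_ua_v$. Summing the geometric series gives
$$P_{uv}\le\frac{(1-a_u^2)z}{1-z^2},\qquad Q_{uv}\le\frac{a_v}{1+z}\Big[a_v+(a_v-a_u)\sum_{j\ge1}\overline\beta_j^u\,a_v^j\Big].$$
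The last sum lies in $[0,z/(1-z)]$. Its two endpoints give the stated maximum.

**Step 4. Sharpness.** Take $Y\in\{-1,1\}$ and $g(y\mid x)=1+\eta xy$. Then
$$\operatorname{artanh}|m_n|\le a\operatorname{artanh}|m_{n-1}|+\operatorname{artanh}\eta,$$
so $m_n\to0$ uniformly as $\eta\to0$. By (13), $\overline\beta_j\to a^j$. By (17) and (18), $\chi(k)/\chi(0)\to a^k$ and $\mathbf E[\overline\zeta_kX_0]/\chi(k)\to a$.

Let $\eta\to0$ at both units. By dominated convergence, $P_{uv}$ tends to its bound, and so does $Q_{uv}$ when $a_v\ge a_u$.

When $a_v<a_u$, let $\eta\to0$ at $v$ and $\eta\to1$ at $u$. Then $|m_n^u|\to1$ uniformly, so $\overline\beta_j^u\to0$ for $j\ge1$. Hence $Q_{uv}\to a_v^2/(1+z)$. ∎

## Appendix G. Proof of Theorem 4

Each unit has state $x=(x_1,\dots,x_5)\in\{-1,1\}^5$ and observation $y\in\{-1,1\}$, with uniform reference measures. Fix a small $\tau>0$. For real numbers $s_1^v,s_2^v$ and small $\eta>0$, let
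$$f^v=(1+\tau x_1x_2')(1+\tau x_2x_3')(1+\tau x_4x_5')\Big(1+x_4'\sum_{u\sim v}\varepsilon^{uv}x_1^u\Big),$$
$$g^v=1+\eta\,y\,h^v(x),\qquad h^v(x)=x_1+\frac{s_1^v}\tau x_2+\frac{s_2^v}{\tau^2}x_3+x_4+\frac1\tau x_5 .$$
Then $\xi=x_1$ and $\zeta=x_4'$. The other coordinates carry delayed traces of these two into the observations.

Put $h_j=h(X_j)$. For an isolated unit,
$$\operatorname{Cov}(\xi_0,h_j)=s_j,\qquad\operatorname{Cov}(\zeta_0,h_j)=z_j,$$
where $s_0=1$, $s_j=0$ for $j\notin\{0,1,2\}$, and $z_j=\mathbf 1_{\{j\in\{1,2\}\}}$.

For $W=\xi_t$ or $W=\zeta_t$, Bayes' rule gives
$$d_nW=\frac{\eta Y_n\operatorname{Cov}(W,h_n\mid Y_{<n})}{1+\eta Y_n\mathbf E[h_n\mid Y_{<n}]}.$$
Let the coefficients $s^v_1,s^v_2$ range over a compact set. By (A2), the conditional covariance is $O(\rho_0^{|n-t|})$, and it is uniformly approximated by conditioning on finitely many observations. It is therefore continuous in the coefficients, and it converges uniformly to the unconditional covariance as $\eta\to0$.

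Expand each factor in (1) in the increments $d_n$. Dominated convergence gives
$$
\begin{aligned}
\eta^{-2}\,\mathbf E[\widehat\xi_k\widehat\xi_0]&\to\sum_{n\le\min(0,k)}s_{n-k}s_n=\mathbf 1_{\{k=0\}},\\
\eta^{-2}\,\mathbf E[\overline\zeta_k\overline\zeta_0]&\to\sum_nz_{n-k}z_n=2\cdot\mathbf 1_{\{k=0\}}+\mathbf 1_{\{|k|=1\}},
\end{aligned}
$$
and, for $k\ge1$,
$$
\begin{aligned}
\eta^{-2}\,\mathbf E[\widehat\xi_k(\xi_0-\widehat\xi_0)]&\to\sum_{1\le n\le k}s_{n-k}s_n=s_k,\\
\eta^{-2}\,\mathbf E[\widehat\xi_k\zeta_0]&\to\sum_{n\le k}s_{n-k}z_n=z_k,\\
\eta^{-2}\,\mathbf E[\overline\zeta_k\xi_0]&\to\sum_nz_{n-k}s_n=s_2\mathbf 1_{\{k=1\}}.
\end{aligned}
$$
The left sides are $O((1+|k|)\rho_0^{|k|})$, so we may sum over $k$. Thus $\eta^{-4}H_{uv}\to2$, and
$$\Gamma_{\{u,v\}}=I+\tfrac12\mathbf s+\mathcal R_\eta(\mathbf s),\qquad\mathbf s=\begin{pmatrix}s_1^u&s_2^v\\ s_2^u&s_1^v\end{pmatrix}.$$
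Here $\mathcal R_\eta$ is continuous and tends to zero uniformly on compact sets.

For small $\eta$, the map $\mathbf s\mapsto2(\Gamma^\circ-I)-2\mathcal R_\eta(\mathbf s)$ sends the closed unit ball about $2(\Gamma^\circ-I)$ into itself. By Brouwer's theorem it has a fixed point, and there $\Gamma_{\{u,v\}}=\Gamma^\circ$. For identical units, apply the same argument in the plane of symmetric matrices with equal diagonal entries.

Choosing $\tau$ small, then $\eta$ small, and then $c$ small puts all densities in $[\epsilon,\epsilon^{-1}]$. Parts (1) and (2) of Assumption 1 hold by construction, and part (3) is vacuous. Part (4) holds because $H^{\{v\}}$ is diagonal with entries $H_{uv}>0$. ∎
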